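# The Exact Gain from Learned Gaussian Kernel Weights in Clustering by Integrated Squared Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering by discriminative similarity chooses cluster labels and per-point kernel weights together, so as to minimize an error bound for the resulting classifier. Yang and Li derive such a similarity from the integrated squared error (ISE) of Gaussian kernel density classification. We determine how far this criterion can be lowered.

We consider two balanced clusters and i.i.d. data from a Lipschitz density $p$ on $\mathbb R^d$, $d\ge2$, with $\{p>0\}$ bounded and connected. The bandwidth $h$ tends to zero slowly enough for the sampling error to be negligible. With the regularization prescribed by the ISE, the minimum over all weights and balanced labels is almost surely
$$\Big(\frac4\pi+o(1)\Big)\frac{\Phi\,h}{\sqrt{\log(1/h)}},$$
where $\Phi$ is the least $p^2$-weighted area of a balanced cut. The minimum is instead of order $h$ if the weights are uniform, if the labels are fixed by a hyperplane, or if the criterion is replaced by its upper bound in terms of discriminative similarity. That upper bound can therefore be improved by a factor of order $\sqrt{\log(1/h)}$, and no more. The constant $4/\pi$ comes from a sharp Fourier inequality for functions with values $\pm1$.

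## 1 Introduction

Graph-based clustering usually fixes a kernel similarity and then looks for a small balanced cut. Yang and Li (2022) proposed to learn the similarity along with the partition. Each point $x_i$ receives a weight $\alpha_i$, each labeling defines a weighted kernel classifier, and an error bound for that classifier is minimized over both. One of their two derivations starts from the ISE of the classifier's decision function. It bounds the ISE criterion from above by a cut with the *discriminative similarity*
$$S_{ij}=4(\alpha_i+\alpha_j-\lambda\alpha_i\alpha_j)K_h(x_i-x_j),$$
plus terms that do not involve the labels.

This raises three questions. How much can the $n$ weights lower the criterion? How much is lost in passing to $S_{ij}$? Which partition does the criterion select? We answer all three in the limit of large samples and small bandwidth.

### 1.1 Contributions and Main Results

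All results concern two clusters and the Gaussian kernel, under the conditions on the density and the bandwidth in Assumption 3.1.

First, we prove a lower bound on the ISE criterion for all weights and balanced labelings, and we construct weights and labels that match it, including the constant (Theorem 4.4). The result covers the regularization prescribed by the ISE and every larger one up to a polynomial factor in $1/h$. Throughout this range, the limit points of optimal labelings minimize the $p^2$-weighted perimeter. This is the same functional that governs the ordinary unweighted graph cut.

Second, we locate the source of the gain (Theorem 5.1). At the prescribed regularization, the value is $\Theta(h)$ when only the labels are optimized. It is also $\Theta(h)$ when only the weights are optimized and the labels are given by a hyperplane. Our construction does better by giving the wrong label to a vanishing fraction of the points, which lets the classifier partly undo the Gaussian smoothing. The discriminative similarity cannot exploit this, and its optimum is again $\Theta(h)$.

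### 1.2 Connection to Related Works

Choosing simplex weights by ISE goes back to Girolami and He (2003). Kim and Scott (2010) proved an oracle inequality and consistency for classification with given labels. The use of this criterion for clustering is due to Yang et al. (2017) and Yang and Li (2022), who give upper bounds. We know of no earlier lower bound or limit theorem for the jointly optimized criterion.

For fixed similarities, Narayanan et al. (2006) related graph cuts to weighted boundary area. The closest earlier result is that of García Trillos and Slepčev (2016): for densities bounded away from zero, graph cuts with a nonnegative kernel $\Gamma$-converge at scale $h$ to the $p^2$-weighted perimeter. Consistency of balanced cuts follows (García Trillos et al., 2016). For limits of related nonlocal energies, see Alberti and Bellettini (1998) and Alicandro et al. (2026).

We borrow several tools. Slicing and blow-up are standard in the theory of phase transitions (Braides, 2002). Deconvolution kernels and their logarithmic frequency cutoff come from Carroll and Hall (1988) and Stefanski and Carroll (1990). Our discretization is a form of Maurey's sampling argument (Pisier, 1981). Lemma 4.1 is akin to band-limited approximation of the signum function (Vaaler, 1985) and to spectral rearrangement inequalities (Donoho and Stark, 1993), but we have not seen it stated before.

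Section 2 explains why existing limit theorems do not apply. Section 3 sets up the problem, Sections 4 and 5 state the results, and the appendix contains the proofs.

## 2 Significance over Existing Continuum Limits

The graph-cut limits cited above start from a fixed nonnegative kernel, and the width of an interface is the bandwidth. Here the weights are adapted to the labels. Oppositely labeled kernels can cancel, which makes the interface thinner than the bandwidth. The only obstacle is that the weights sum to one, so mass spent at the interface is missing from the interior of the clusters. A global constraint thus determines a local length scale.

The effective kernel along a line turns out to be the sinc kernel, which changes sign. It is then unclear that a single jump is the cheapest way to pass between clusters. At frequency cutoff $1$, an isolated jump costs $4/\pi\approx1.27$, while a jump within a square wave can cost only $\pi-8/\pi\approx0.60$. Lemma 4.1 shows that no oscillating transition beats the single jump, and this makes the constant explicit.

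## 3 Problem Setup

Let $x_1,x_2,\ldots$ be i.i.d. with law $P$ and density $p$, and let $P_n$ be the empirical measure. Let $K_h(x)=e^{-|x|^2/2h^2}$, and let $G_h$ be $K_h$ normalized to have integral one. Labels are $y\in\{\pm1\}^n$. Weights satisfy $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. We write $\|\cdot\|$ for the $L^2$ norm and $\|\mu\|_1$ for the total variation of a measure.

With $x_{ij}=x_i-x_j$, the ISE cost of Yang and Li (2022, Appendix A) is
$$-\sum_{i,j}(\alpha_i+\alpha_j)y_iy_jK_h(x_{ij})+\lambda\sum_{i,j}\alpha_i\alpha_jy_iy_jK_{\sqrt2h}(x_{ij}).$$
They bound it from above by
$$\sum_{i<j}S_{ij}\mathbf 1_{y_i\ne y_j}-\sum_{i,j}(\alpha_i+\alpha_j)K_h(x_{ij})+\lambda\sum_{i,j}\alpha_i\alpha_jK_{\sqrt2h}(x_{ij}).$$
Put
$$m=2^{d/2}\lambda/n,\qquad \mu=m\sum_i\alpha_iy_i\delta_{x_i}=\mu_+-\mu_-,\qquad f=G_h*\mu .$$
The increasing affine map $t\mapsto mG_h(0)t/n+\|p\|^2$ turns the two costs into
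$$\mathcal E(\alpha,y)=\|f\|^2-\frac2n\sum_iy_if(x_i)+\|p\|^2,\qquad \mathcal E^{\rm sim}(\alpha,y)=\mathcal E(\alpha,y)+R(\mu),\tag{1}$$
where
$$R(\mu)=4\iint G_{\sqrt2h}(s-t)\big(1-e^{-|s-t|^2/4h^2}\big)\,d\mu_+(s)\,d\mu_-(t)\ge0.\tag{2}$$

If $y_i=u(x_i)$ for a fixed function $u$, then $\mathcal E$ estimates the ISE $\|f-up\|^2$. The term $\|p\|^2$ is the constant that Yang and Li drop. Their ISE bound prescribes $m=1$, and other values of $m$ correspond to tuning $\lambda$. Define
$$T=\frac{m-1+\sqrt h}{h},\qquad \Omega=\frac{\sqrt{2\log T}}h,\qquad \delta=mh^{-d}\sqrt{\frac{\log n}n}.$$

**Assumption 3.1.** We have $d\ge2$, the density $p$ is Lipschitz on $\mathbb R^d$, and $U=\{p>0\}$ is bounded and connected. The deterministic sequences $h=h_n$ and $m=m_n$ satisfy $h\to0$, $1\le m\le h^{-\kappa}$ for a fixed $\kappa$, and $\delta=o(1/\Omega)$.

For bounded $m$, one may take $h=n^{-a}$ with $0<a<1/(2d+2)$. We will often use that $h^{-1/2}\le T\le m/h$ and $\Omega\asymp h^{-1}\sqrt{\log(1/h)}$.

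**Definition 3.2.** Fix $b\in(0,1)$. A labeling is *balanced* if $|\sum_iy_i|\le bn$. For $u:U\to\{\pm1\}$ of locally bounded variation with jump set $J_u$, let
$$\mathrm{Per}(u)=\int_{J_u}p^2\,d\mathcal H^{d-1},\qquad \Phi=\min\Big\{\mathrm{Per}(u):\Big|\int up\Big|\le b\Big\}.$$

The minimum exists by local BV compactness and lower semicontinuity. It is positive because $U$ is connected.

## 4 Sharp Bound for the ISE Criterion

Assumption 3.1 is in force from now on. We usually suppress the index $n$.

### 4.1 Lower Bound

The following inequality determines the constant.

**Lemma 4.1.** Let $k$ be odd, $t_1\le\dots\le t_k$, and $u(x)=\sum_j(-1)^{j+1}\operatorname{sign}(x-t_j)$. Then
$$E(u):=\frac1{2\pi}\int_{|\xi|>1}|\hat u(\xi)|^2d\xi=\frac4\pi\int_1^\infty\Big|\sum_{j=1}^k(-1)^je^{i\xi t_j}\Big|^2\frac{d\xi}{\xi^2}\ \ge\ \frac4\pi,$$
with equality for $k=1$.

Up to sampling error, $\mathcal E$ is at least
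$$W(f)=\big\||f|-p\big\|^2,$$
whatever the labels are. The next result is deterministic, and it allows the kernels to be centered anywhere.

**Proposition 4.2.** Let $f_n=G_h*\mu_n$ for signed measures with $\|\mu_n\|_1\le m$, and suppose that $\Omega W(f_n)$ is bounded. Then, along a subsequence, $f_n\to up$ in $L^2$ for some $u\in BV_{\rm loc}(U;\{\pm1\})$, and
$$\liminf\Omega W(f_n)\ge\frac4\pi\mathrm{Per}(u).$$

### 4.2 Matching Construction and Main Theorem

**Proposition 4.3.** Let $u=2\cdot\mathbf 1_A-1$, where $A$ is a bounded open set with smooth boundary, and let $0<\epsilon<1/2$. Almost surely there are weights and labels, with $y_i\ne u(x_i)$ for at most $\lceil nh^2\rceil$ indices, such that
$$\mathcal E(\alpha,y)=\|f-up\|^2+o(1/\Omega),\qquad \limsup\Omega\|f-up\|^2\le\frac{4\,\mathrm{Per}(u)}{\pi(1-2\epsilon)}.$$

**Theorem 4.4.** Under Assumption 3.1, almost surely,
$$\min_{\alpha,\ y\ {\rm balanced}}\mathcal E(\alpha,y)=\Big(\frac4\pi+o(1)\Big)\frac{\Phi\,h}{\sqrt{2\log T}}.$$
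Moreover, for every sequence of weights and balanced labels with this asymptotic value, the measures $\frac1n\sum_iy_i\delta_{x_i}$ are weakly relatively compact. Each limit point is $up\,dx$ for a minimizer $u$ in Definition 3.2.

**Remark 4.5.** The denominator equals $\sqrt{\log(1/h)}$ for $m=1$, and it is asymptotic to $\sqrt{2\log(1/h)}$ for every fixed $m>1$. Informally, resolving an interface up to frequency $\omega$ uses mass about $he^{h^2\omega^2/2}$. The available mass is $m-1$, plus about $\sqrt h$ that can be taken from the interior at a cost of about $h$. Equating the two gives $\omega=\Omega$.

**Remark 4.6.** Taking $m<1$ does not help. The lower bound for $m=1$ uses only $\|\mu\|_1\le1$, and in addition $W(f)\ge(1-m)^2/|U|$ by Cauchy–Schwarz.

## 5 Application to Discriminative Similarity

**Theorem 5.1.** Under Assumption 3.1, each of the following quantities $V_n$ satisfies $\liminf V_n/h>0$ almost surely.

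- **(a)** The minimum of $\mathcal E^{\rm sim}$ over all weights and balanced labels.
- **(b)** For $m=1$, the minimum of $\mathcal E$ over balanced labels, with uniform weights.
- **(c)** The minimum of $\mathcal E$ over all weights, when the labels are given by the two sides of a fixed hyperplane that meets $U$.

If $m=1$, all three are also $O(h)$ almost surely.

For $m=1$, Theorems 4.4 and 5.1 give the following comparison.

| Criterion | Weights | Labels | Minimum |
|---|---|---|---|
| ISE | uniform | optimized | $\Theta(h)$ |
| ISE | optimized | fixed hyperplane | $\Theta(h)$ |
| Discriminative similarity | optimized | optimized | $\Theta(h)$ |
| ISE | optimized | optimized | $(\frac4\pi+o(1))\,\Phi h/\sqrt{\log(1/h)}$ |

**Remark 5.2.** Part (c) and Proposition 4.3 also have a supervised consequence. Suppose that the true labels are noiseless and given by a hyperplane meeting $U$. Then every choice of weights has ISE at least of order $h$. After at most $\lceil nh^2\rceil$ suitably chosen labels are corrupted, the ISE relative to the *original* decision function can be made $O(h/\sqrt{\log(1/h)})$.

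## 6 Conclusion

Under Assumption 3.1 and at the prescribed regularization, learning weights and labels together lowers the ISE criterion by a factor of exact order $\sqrt{\log(1/h)}$. The passage to discriminative similarity loses this factor. The ISE criterion still selects a minimal $p^2$-weighted cut in the limit.

These results concern the ISE derivation with two clusters. They do not address the spectral algorithm CDSK, or the finite-sample accuracy reported by Yang and Li. Our bandwidth condition is also more restrictive than the one known for unweighted cuts, and we leave its optimal form open.

## Appendix A Proofs

Constants $c,C>0$ do not depend on $n$, and asymptotic inequalities are meant for large $n$. We use the following standard facts.

**Bernstein's inequality** (Boas, 1954). A bounded function $g$ on $\mathbb R$ with spectrum in $[-\omega,\omega]$ is real analytic, and $\|g'\|_\infty\le\omega\|g\|_\infty$.

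**Slicing** (Ambrosio et al., 2000, Section 3.11). The variation of $u$ in a direction $\nu$ is the integral of the variations of its restrictions to the lines parallel to $\nu$. For $u\in BV_{\rm loc}(U;\{\pm1\})$ and open $V\subset U$, summing $p^2$ over the jumps in $V$ on each such line and integrating over the lines gives $\int_{J_u\cap V}p^2|\nu_u\cdot\nu|\,d\mathcal H^{d-1}$. Here $\nu_u$ is the normal to $J_u$.

**Supremum of measures** (Braides, 2002, Lemma 15.2). Suppose that a nonnegative increasing function $F$ of open sets is superadditive on disjoint sets. If $F(V)\ge\int_V\psi_j\,d\sigma$ for all $V$, for a Radon measure $\sigma$ and countably many Borel functions $\psi_j\ge0$, then $F(V)\ge\int_V\sup_j\psi_j\,d\sigma$.

**Averages in Hilbert space.** By McDiarmid's inequality, an average of $N$ i.i.d. vectors of norm at most $B$ is within $CB\sqrt{\log n/N}$ of its mean with probability at least $1-n^{-2}$.

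### A.1 Proof of Lemma 4.1

The case $k=1$ is immediate. Suppose that the lemma fails, and take the least odd $k\ge3$ for which $\inf E<4/\pi$.

*The infimum is attained at distinct points.* We have $E=\frac4\pi\sum_{i,j}(-1)^{i+j}\gamma(t_i-t_j)$, where $\gamma(s)=\int_1^\infty\xi^{-2}\cos(s\xi)\,d\xi$ is continuous and vanishes at infinity.

Suppose that a gap $t_{j+1}-t_j$ tends to infinity along a minimizing sequence. Then $E$ splits, up to $o(1)$, into two nonnegative energies of the same form. One of them has an odd number of terms less than $k$, so it is at least $4/\pi$, which is a contradiction. The gaps therefore stay bounded, and a minimizer $u$ exists. None of its gaps is zero, since two terms would then cancel.

*Optimality conditions.* Let $\Pi$ be the projection onto frequencies in $[-1,1]$, and put
$$g=\Pi u=\frac2\pi\sum_j(-1)^{j+1}\operatorname{Si}(x-t_j),$$
where $\operatorname{Si}$ is the sine integral. Then $E(u)=\|u-g\|^2$ and $g(\pm\infty)=\pm1$. With $M=\|g\|_\infty\ge1$, Bernstein's inequality gives $|g'|,|g''|\le M$.

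Let $u^J$ be obtained by reversing the sign of $u$ on a bounded interval $J$ where $u$ is constant. Expanding the square gives
$$E(u^J)-E(u)=4\int_Jug-4\|\Pi\mathbf 1_J\|^2.\tag{3}$$
A short interval on either side of $t_j$ only moves that jump, so (3) is nonnegative for it. Since $u$ has opposite signs on the two sides, $g(t_j)=0$.

*The jumps are separated.* Take $J=(t_j,t_{j+1})$, of length $L$. Then $u^J$ has $k-2$ jumps, so (3) is again nonnegative. Since $g$ vanishes at both ends of $J$ and $|g''|\le M$,
$$\frac{ML^3}{12}\ge\int_J|g|\ge\|\Pi\mathbf 1_J\|^2=\frac1\pi\int_0^1\frac{2-2\cos L\xi}{\xi^2}\,d\xi\ge\frac{L^2}\pi\Big(1-\frac{L^2}{36}\Big).$$
If $L<2/M$, then $L<2$, and this yields $1/6>8/(9\pi)$, which is false. Hence the intervals $|x-t_j|<1/M$ are disjoint.

*The energy is too large.* On each of these intervals, $|g(x)|\le M|x-t_j|<1$. Each one thus contributes at least $2/(3M)$ to $\|u-g\|^2$, so $E(u)\ge2/M$. If $M\le3/2$, this exceeds $4/\pi$.

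If $M>3/2$, then $|g|$ attains its maximum at some $x_0$, and $|g(x_0+s)|\ge M-Ms^2/2$. The set $\{|g|>1\}$ contributes an additional
$$\int\big(M-1-Ms^2/2\big)_+^2ds=\frac{16}{15}(M-1)^2\sqrt{\frac{2(M-1)}M}\ge\frac45(M-1)^2.$$
Using $2/M\ge2-M/2$, we obtain
$$E(u)\ge\frac32-\frac{M-1}2+\frac45(M-1)^2\ge\frac32-\frac5{64}>\frac4\pi.$$
Both cases contradict the choice of $k$. ∎

### A.2 Proof of Proposition 4.2

For $f=G_h*\mu$, define the envelope $\rho=G_h*|\mu|\ge|f|$. The Gaussian is a product kernel. Hence, on any line $\ell$, the functions $f$ and $\rho$ are one-dimensional convolutions $G_h*\mu_\ell$ and $G_h*\bar\mu_\ell$, with finite measures $|\mu_\ell|\le\bar\mu_\ell$.

Along $\ell$ we have $\rho(x+s)+\rho(x-s)\ge2e^{-s^2/2h^2}\rho(x)$, because $\cosh\ge1$. Integrating over $0\le s\le h$ gives, for every $B\ge0$,
$$\sup_\ell\rho\le2B+\frac1h\int_\ell(\rho-B)_+.\tag{4}$$

We need two lemmas. The first shows that a bound on the excess mass limits the frequencies in $f$.

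**Lemma A.1.** Suppose that $X_\ell:=\int_\ell(\rho-p)_+\le MTh$. Let $g$ be the projection of $f|_\ell$ onto frequencies $|\xi|\le(1+\epsilon)\Omega$, where $\epsilon>0$. Then
$$\Omega\|f-g\|_{L^2(\ell)}^2\le C_{M,\epsilon}T^{-\epsilon}.$$

*Proof.* By (4) with $B=\|p\|_\infty$, and since $T^2h\ge1$,
$$\int_\ell\rho^2\le2\int_\ell p^2+2X_\ell\sup_\ell\rho\le C(1+X_\ell^2/h)\le C_MT^2h.$$
Let $\eta=\epsilon/(1+\epsilon)$, and write $G_h=G_{h\sqrt{1-\eta}}*G_{h\sqrt\eta}$ on the line. For $|\xi|\ge(1+\epsilon)\Omega$, the Fourier transform of the first factor is at most $T^{-(1-\eta)(1+\epsilon)^2}=T^{-1-\epsilon}$. The second factor is pointwise at most $\eta^{-1/2}G_h$. Therefore
$$\|f-g\|_{L^2(\ell)}^2\le\eta^{-1}T^{-2-2\epsilon}\int_\ell\rho^2\le C_{M,\epsilon}hT^{-2\epsilon}.$$
The claim follows from $\Omega h=\sqrt{2\log T}$. ∎

**Lemma A.2.** Let $q\ge0$ be bounded and Lipschitz on $\mathbb R$. Let $g_n\in L^2$ be real with spectrum in $[-\omega_n,\omega_n]$, where $1\le\omega_n\to\infty$, and suppose that $\omega_n\int(|g_n|-q)^2\le M$.

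1. We have $\|g_n\|_\infty\le C$. For $t>0$, one can choose at most $C_t$ zeros of $g_n$ so that every zero in $\{q\ge t\}$ is within $1/\omega_n$ of a chosen one. The constants depend only on $M$, $t$ and bounds for $q$ and its Lipschitz constant.
2. If $g_n\to uq$ in $L^2$ with $|u|=1$, then $u$ is piecewise constant on $\{q>0\}$ with locally finitely many jumps. For every open $V\subset\{q>0\}$,
$$\liminf\omega_n\int_V(|g_n|-q)^2\ge\frac4\pi\sum_{z\in J_u\cap V}q(z)^2.$$

*Proof.* (1) Let $B=\|g_n\|_\infty$. By Bernstein's inequality, $|g_n|\ge B/2$ on an interval of length $1/\omega_n$. If $B\ge4\|q\|_\infty$, this forces $B^2/16\le M$. So $B\le C$ and $|g_n'|\le C\omega_n$.

Around a zero where $q\ge t$, we then have $q-|g_n|\ge t/2$ on an interval of radius $c_t/\omega_n$, with $c_t\le1/2$. A maximal $1/\omega_n$-separated set of such zeros therefore has bounded size.

(2) Fix a compact interval in $\{q>0\}$, and let $z_{n,j}$ be the zeros chosen for it by (1). Pass to a subsequence along which their number is fixed, $z_{n,j}\to z_j$, and every $\omega_n(z_{n,i}-z_{n,j})$ converges in $[-\infty,\infty]$. Between the points $z_j$, the function $u$ is constant. This proves the first claim.

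For the inequality, it suffices to treat a neighborhood $V$ of one jump $z$, starting from a subsequence that realizes the lower limit. Group the indices with $z_j=z$ into clusters, putting $i$ and $j$ together when $\omega_n(z_{n,i}-z_{n,j})$ stays bounded. At a small fixed distance on the two sides of $z$, the function $g_n$ eventually has opposite signs. So, along a subsequence, it has opposite signs on the two sides of one cluster.

Take $z_n$ in that cluster. The functions $g_n(z_n+s/\omega_n)/q(z)$ are bounded and have spectrum in $[-1,1]$. A subsequence converges locally uniformly to a function $g$ with the same properties. Up to a global sign, $g\le0$ near $-\infty$ and $g\ge0$ near $+\infty$. Fatou's lemma gives
$$q(z)^2\int(|g|-1)^2\le\liminf\omega_n\int_V(|g_n|-q)^2.$$
In particular, $g$ is a nonzero analytic function, so $v=\operatorname{sign}g$ is almost everywhere a step function with an odd number of jumps. On $|\xi|>1$, the Fourier transform of $v-g$ equals $\hat v$. Lemma 4.1 now gives $\int(|g|-1)^2=\|v-g\|^2\ge4/\pi$. ∎

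**Proof of Proposition 4.2.** *The excess mass.* Since $\rho\ge|f|$,
$$\int(\rho-p)_+=\|\mu\|_1-1+\int(p-\rho)_+\le m-1+\sqrt{|U|\,W(f)}\le CTh.$$
For a line $\ell$, put
$$Z_\ell=\Omega\int_\ell(|f|-p)^2+\frac{X_\ell}{Th}.$$
The integral of $Z_\ell$ over the lines in any fixed direction is then at most $C$.

*Compactness.* Let $v=p\operatorname{sign}f$, with $\operatorname{sign}0=1$, so that $\|f-v\|^2=W(f)$. Fix a coordinate direction $e$ and numbers $M,t>0$. On a line with $Z_\ell\le M$, take $g$ from Lemma A.1 with $\epsilon=1$. Then Lemma A.2(1) applies to $g$, and $w=p\operatorname{sign}g$ satisfies $\|v-w\|_{L^2(\ell)}^2\le C_M/\Omega$.

We have $|w(x+s)-w(x)|\le C(t+|s|)$ unless a zero of $g$ with $p\ge t$ lies between $x$ and $x+s$. The exceptional $x$ have measure at most $C_{M,t}(|s|+1/\Omega)$. The lines with $Z_\ell>M$ have measure at most $C/M$. Hence, for $|s|\le1$,
$$\|v(\cdot+se)-v\|^2\le C/M+Ct^2+C_{M,t}(|s|+1/\Omega).$$
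By the Kolmogorov–Riesz criterion, a subsequence of $v_n$ converges in $L^2$. Its limit is $up$ with $|u|=1$, and $f_n$ has the same limit.

*The lower bound.* Along this subsequence, let $F(V)=\liminf\Omega\int_V(|f|-p)^2$ for open $V\subset U$. Fix $V$, a direction $\nu$ and $\epsilon>0$. Pass to a subsequence that realizes $F(V)$ and converges in $L^2$ on almost every line parallel to $\nu$. On each such line,
$$\liminf\Big[\Omega\int_{\ell\cap V}(|f|-p)^2+\epsilon Z_\ell\Big]\ge\frac4{\pi(1+\epsilon)}\sum_{z\in J_{u|_\ell}\cap V}p(z)^2 .$$
Indeed, the left side is finite for almost every line by Fatou's lemma. Then $Z_\ell$ is bounded along a subsequence realizing it, and Lemmas A.1 and A.2(2) apply with $\omega_n=(1+\epsilon)\Omega$.

Integrate over the lines, use Fatou's lemma, and let $\epsilon\to0$. By slicing, $u\in BV_{\rm loc}(U)$ and
$$F(V)\ge\frac4\pi\int_{J_u\cap V}p^2|\nu_u\cdot\nu|\,d\mathcal H^{d-1}.$$
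The supremum of these measures over a countable dense set of directions gives $F(U)\ge\frac4\pi\mathrm{Per}(u)$. ∎

### A.3 Sampling Estimates

**Lemma A.3.** The following statements hold almost surely.

1. For each fixed measurable $u$ with $|u|=1$, we have $\|f\|^2-2P_n(uf)+\|p\|^2=\|f-up\|^2+O(\delta)$, uniformly over $f=G_h*\mu$ with $\|\mu\|_1\le m$.
2. Uniformly over weights and labels, $\mathcal E\ge W(f)-O(\delta)$.
3. If $\mathcal E\to0$ and $f\to up$ in $L^2$ along a subsequence, then $\frac1n\sum_iy_i\delta_{x_i}\to up\,dx$ weakly along it.

*Proof.* Each such $f$ has norm at most $mG_h(0)$ in the reproducing kernel Hilbert space of $K_h$. The class thus has Rademacher complexity $O(mh^{-d}/\sqrt n)$ (Bartlett and Mendelson, 2002). Let $F(x,t)$ be a fixed function that is uniformly Lipschitz in $t$, with $F(\cdot,0)$ bounded. Contraction, McDiarmid's inequality and the Borel–Cantelli lemma give, almost surely,
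$$\sup_f\big|(P_n-P)F(\cdot,f)\big|=O(\delta).\tag{5}$$
Taking $F=u(x)t$ proves (1). Taking $F=|t|$ proves (2), since it gives
$$\mathcal E=W(f)+2\Delta+O(\delta),\qquad \Delta=\frac1n\sum_i\big(|f(x_i)|-y_if(x_i)\big)\ge0.$$

In (3), both $W(f)$ and $\Delta$ therefore tend to zero. By (5) with $F=\big||t|-p(x)\big|$,
$$\frac1n\sum_i|y_ip(x_i)-f(x_i)|\le P_n\big||f|-p\big|+\Delta\to0.$$
For $\psi$ in a countable dense subset of $C_c(U)$, apply (5) with $F=\psi(x)t/p(x)$. This yields
$$\frac1n\sum_i\psi(x_i)y_i=\int\psi f+o(1)\to\int\psi up.$$
The convergence extends to all bounded continuous $\psi$, because $P_n\to P$ weakly and $P(U)=1$. ∎

### A.4 Proof of Proposition 4.3

Let $r=up$. Choose a radial Schwartz function $\phi$ with $0\le\hat\phi\le1$, such that $\hat\phi=1$ for $|\xi|\le1-2\epsilon$ and $\hat\phi=0$ for $|\xi|\ge1-\epsilon$. Put $\phi_\Omega(x)=\Omega^d\phi(\Omega x)$.

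*Step 1: the target function.* Let $w=2\phi-\phi*\phi$, so that $1-\hat w=(1-\hat\phi)^2$. By Plancherel's theorem,
$$\|r-\phi_\Omega*r\|^2=\frac12\int w(z)\,\|r(\cdot+z/\Omega)-r\|^2dz.$$
Since $r$ is bounded and of bounded variation, $\Omega\|r(\cdot+z/\Omega)-r\|^2\le C|z|$. For fixed $z$, this quantity tends to $4\int_{\partial A}p^2|z\cdot\nu_u|\,d\mathcal H^{d-1}$. Indeed, the difference has size $2p+O(1/\Omega)$ on $A\triangle(A-z/\Omega)$ and $O(1/\Omega)$ elsewhere.

The identity $|t|=\frac2\pi\int_0^\infty(1-\cos st)s^{-2}ds$ gives, for every unit vector $\nu$,
$$\int w(z)|z\cdot\nu|\,dz=\frac2\pi\int_0^\infty\frac{(1-\hat\phi(s\nu))^2}{s^2}\,ds\le\frac2{\pi(1-2\epsilon)}.$$
By dominated convergence,
$$\lim\Omega\|r-\phi_\Omega*r\|^2\le\frac{4\,\mathrm{Per}(u)}{\pi(1-2\epsilon)}.\tag{6}$$

*Step 2: deconvolution with mass at most $m$.* Define $H$ by $\hat H(\xi)=\hat\phi(\xi/\Omega)e^{h^2|\xi|^2/2}$. Then $G_h*H=\phi_\Omega$ and $\int H=1$.

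In the variable $\zeta=\xi/\Omega$, this symbol is $\hat\phi(\zeta)T^{|\zeta|^2}$. Its derivatives of order $j$ are at most $C_j(\log T)^jT^{(1-\epsilon)^2}\le C_j'T^{1-\epsilon}$. Integration by parts gives, for every $j$,
$$|H(z)|\le C_jT^{1-\epsilon}\,\Omega^d(1+\Omega|z|)^{-j}.\tag{7}$$
Let $H'=H\mathbf 1_{|z|\le h^{3/4}}$. Since $\Omega h^{3/4}\ge h^{-1/4}$ and $T\le h^{-\kappa-1}$, taking $j$ large in (7) gives $\|H-H'\|_1\le h^2$. Put
$$\theta=\frac{\sqrt h}{\log(1/h)},\qquad r_\theta=u\,(p-\theta)_+,\qquad \sigma=H'*r_\theta.$$
The variation of $r_\theta$ is bounded, and $\|r_\theta\|_1\le1-c\theta$. By (7),
$$\|H*r_\theta-r_\theta\|_1\le C\int|z||H(z)|\,dz\le\frac{CT^{1-\epsilon}}\Omega\le Ch^{\epsilon/2}(m-1+\sqrt h).$$
Hence
$$\|\sigma\|_1\le1-c\theta+Ch^{\epsilon/2}(m-1+\sqrt h)+h^2\le m.$$

Since $p$ is Lipschitz and $h^{3/4}=o(\theta)$, we have $|r_\theta(x-z)|\le p(x)$ for $|z|\le h^{3/4}$. Thus $|\sigma|\le\|H\|_1p$, and $\|H\|_1\le CT^{1-\epsilon}=o(m/h)$. Also, $G_h*\sigma=\phi_\Omega*r_\theta+O(h^2)$ in both $L^2$ and $L^\infty$.

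*Step 3: weights and labels on the sample.* Let
$$q_\pm=\frac1m\Big(\sigma_\pm+\frac{m-\|\sigma\|_1}2\,p\Big).$$
Then $\int(q_++q_-)=1$, $m(q_+-q_-)=\sigma$, and $q_++q_-\le p/h$.

Independently give $x_i$ the mark $\pm1$ with probability $hq_\pm(x_i)/p(x_i)$, and otherwise leave it unmarked. Each index is marked with probability $h$. So at least $N=\lceil nh^2\rceil$ indices are marked, except with probability $e^{-nh/8}$, which is summable by Assumption 3.1. Given the set of marked indices, the marked pairs are i.i.d. with density $q_\pm$.

Give the first $N$ marked points weight $1/N$, and use their marks as labels. Give every other point weight zero and label $u(x_i)$. Then $f$ is an average of $N$ i.i.d. functions with mean $G_h*\sigma$.

Apply the Hilbert space bound in $L^2$ and in the space of $K_h$, whose norm dominates the supremum norm. Almost surely,
$$\|f-G_h*\sigma\|\le Ch^{d/2-1}\delta\le C\delta,\qquad \|f-G_h*\sigma\|_\infty\le C\delta/h=o(1).$$
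Therefore $\|f\|_\infty\le C$, and
$$\|f-r\|\le\|\phi_\Omega*r-r\|+C(\theta+h^2+\delta).$$
The last term is $o(\Omega^{-1/2})$, so (6) gives the required bound on $\|f-r\|^2$.

At most $N$ labels differ from $u$, and $f$ is bounded. Lemma A.3(1) thus gives $\mathcal E=\|f-r\|^2+O(\delta+h^2)$. By Fubini's theorem, suitable marks exist for almost every sample. ∎

### A.5 Proof of Theorem 4.4

*Upper bound.* We approximate a minimizer $u$ in Definition 3.2 by smooth partitions with $|\int up|<b$.

First, if $|\int up|=b$, assign the minority label to a small ball around a density point of the majority phase. The constraint becomes strict. Since $d\ge2$, the added perimeter tends to zero with the radius.

Second, intersect $\{u=1\}$ with $\{p>t\}$. This adds at most $t^2L(t)$ to $\mathrm{Per}$, where $L(t)$ is the ordinary perimeter of $\{p>t\}$. The coarea formula gives $\int_0^\infty L(t)\,dt=\int|\nabla p|<\infty$, so $t^2L(t)\to0$ along some sequence $t\to0$.

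The resulting set is bounded and has finite perimeter in $\mathbb R^d$. It is therefore an $L^1$ limit of bounded smooth sets whose perimeters converge to its own (Ambrosio et al., 2000, Theorem 3.42). The weighted perimeters also converge, since $p^2$ is bounded and continuous.

Apply Proposition 4.3 to countably many such smooth sets and values of $\epsilon$. The labelings it gives are eventually balanced by the law of large numbers. Hence $\limsup\Omega\min\mathcal E\le4\Phi/\pi$.

*Lower bound and limit points.* Take any subsequence of weights and balanced labels along which $\Omega\mathcal E$ is bounded above. By Lemma A.3(2), $\Omega W(f)\le\Omega\mathcal E+o(1)$. Proposition 4.2 gives a further subsequence with $f\to up$ and $\liminf\Omega\mathcal E\ge\frac4\pi\mathrm{Per}(u)$.

By Lemma A.3(3), the labeled empirical measures converge to $up\,dx$. Thus $|\int up|\le b$, and so $\mathrm{Per}(u)\ge\Phi$. This proves the lower bound. If $\Omega\mathcal E\to4\Phi/\pi$, it also forces $\mathrm{Per}(u)=\Phi$. ∎

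### A.6 Proof of Theorem 5.1

The first lemma shows that an interface costs at least order $h$ when the envelope is essentially bounded.

**Lemma A.4.** Let $f_n=G_h*\mu_n$ have envelopes $\rho_n$. Suppose that $W(f_n)=o(h)$ and $\int(\rho_n-B)_+=o(h)$ for a constant $B$. Then a subsequence of $f_n$ converges in $L^2$ to $p$ or to $-p$.

*Proof.* Consider the lines parallel to the coordinate axes. Outside a set of lines of measure $o(1)$, (4) gives $\rho\le2B+1$. On such a line $|f'|\le C/h$, because $|G_h'|\le Ch^{-1}G_h*G_h$.

Fix a closed axis-parallel cube $Q\subset U$. A zero of $f$ in $Q$ on such a line contributes at least $c_Qh$ to $\int_\ell(|f|-p)^2$. So the axis-parallel lines containing a zero in $Q$ have measure $o(1)$.

Join two independent uniform points of $Q$ by changing one coordinate at a time. Each of the $d$ segments lies on a uniformly distributed axis-parallel line through $Q$. Hence $f$ has the same sign at the two points with probability $1-o(1)$, and $\operatorname{sign}f$ is constant on $Q$ outside a set of measure $o(1)$.

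Fix this constant on one cube by passing to a subsequence. Since $U$ is connected, chains of overlapping cubes show that every cube eventually has the same constant. Thus $p\operatorname{sign}f$ converges in $L^2$ to $p$ or to $-p$, and so does $f$. ∎

The second lemma shows that the extra term $R$ controls the cancellation between the two classes.

**Lemma A.5.** For a finitely supported $\mu=\mu_+-\mu_-$, there are measures $0\le\mu'_\pm\le\mu_\pm$ such that $f'_\pm=G_h*\mu'_\pm$ satisfy
$$\|G_h*\mu-(f'_+-f'_-)\|^2+\int f'_+f'_-\le C_dR(\mu).$$

*Proof.* Consider a grid of half-open cubes of side $2h$. In each cube $Q$ where both masses $a_\pm=\mu_\pm(Q)$ are positive, subtract from $\mu$ the measure
$$\nu_Q=\min(a_+,a_-)\Big(\frac{\mu_+|_Q}{a_+}-\frac{\mu_-|_Q}{a_-}\Big).$$
Both $\mu_+$ and $\mu_-$ decrease, and afterwards each cube carries at most one sign.

Let $c_Q$ be the center of $Q$. For $s,t\in Q$, we have $|G_h(x-s)-G_h(x-t)|\le Ch^{-1}|s-t|\,G_{2h}(x-c_Q)$. Cauchy–Schwarz and $\min(a_+,a_-)^2\le a_+a_-$ then give
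$$|G_h*\nu_Q(x)|\le C\beta_Q\,G_{2h}(x-c_Q),\qquad \beta_Q^2=\iint_{Q\times Q}\frac{|s-t|^2}{h^2}\,d\mu_+(s)\,d\mu_-(t).$$
Since $\sum_QG_{2h}(x-c_Q)\le Ch^{-d}$, a second application of Cauchy–Schwarz gives
$$\Big\|\sum_QG_h*\nu_Q\Big\|^2\le Ch^{-d}\sum_Q\beta_Q^2\le CR(\mu).$$
The last step holds because the kernel in (2) is at least $ch^{-d-2}|s-t|^2$ on $Q\times Q$.

Perform this operation in turn for the $2^d$ grids shifted by vectors in $\{0,h\}^d$. The value of $R$ never increases, so the total change in $G_h*\mu$ has squared norm at most $CR(\mu)$.

Two points at distance less than $h$ share a cube in one of these grids. The remaining atoms of opposite signs are therefore at least $h$ apart. For such pairs the kernel in (2) is at least $cG_{\sqrt2h}$, so
$$\int f'_+f'_-=\iint G_{\sqrt2h}(s-t)\,d\mu'_+(s)\,d\mu'_-(t)\le CR(\mu).\qquad∎$$

**Proof of Theorem 5.1.** Put $B=\|p\|_\infty+1$, and recall that $\delta=o(h)$.

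(a) Suppose that $\mathcal E^{\rm sim}\le o(h)$ along a subsequence with balanced labels. By Lemma A.3(2), $W(f)+R(\mu)=o(h)$ and $\mathcal E\to0$. Apply Lemma A.5, and set $f'=f'_+-f'_-$ and $\rho'=f'_++f'_-$. Then $\|f-f'\|^2=o(h)$ and $W(f')=o(h)$.

Since $(\rho'-|f'|)^2\le4f'_+f'_-$, we also have
$$\int(\rho'-B)_+\le\|\rho'-p\|^2=o(h).$$
By Lemma A.4, a subsequence of $f'$, and hence of $f$, converges to $p$ or to $-p$. Lemma A.3(3) gives $|\frac1n\sum_iy_i|\to1$, which contradicts balance.

(b) With uniform weights and $m=1$, the Hilbert space bound gives $\rho=G_h*P_n\le\|p\|_\infty+O(\delta)\le B$. If $\mathcal E\le o(h)$ along a subsequence, Lemmas A.4 and A.3 give the same contradiction.

(c) Choose coordinates $x=(s,z)\in\mathbb R\times\mathbb R^{d-1}$ in which the labels are given by $u=\operatorname{sign}s$. Let
$$\varphi(s)=\big(\tfrac35s-s^3\big)e^{-2s^2},\qquad \psi(s,z)=\varphi(s/h)\,p(0,z).$$
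Direct Gaussian integration gives
$$(G_1*\varphi)(s)=-cs^3e^{-2s^2/5},\qquad \int\varphi(s)\operatorname{sign}s\,ds=\frac1{20}.$$
By the first identity, $y_i(G_h*\psi)(x_i)\le0$ for all $i$. So $\langle f,\psi\rangle\le0$ for every choice of weights. By the second, $\langle up,\psi\rangle=h\,\mathrm{Per}(u)/20+O(h^2)$. Also $\|\psi\|^2=h\|\varphi\|^2\mathrm{Per}(u)$, and $\mathrm{Per}(u)>0$. Cauchy–Schwarz gives $\|f-up\|^2\ge ch$, and Lemma A.3(1) transfers this to $\mathcal E$.

*Upper bounds for $m=1$.* Take uniform weights and labels $u$ given by a hyperplane. For (a) and (b), choose the hyperplane to bisect $P$, so that the labels are eventually balanced.

The Hilbert space bound gives $G_h*\mu_\pm=G_h*(p\mathbf 1_{u=\pm1})+O(\delta)$ in $L^2$. Since $up$ is bounded and of bounded variation, $\|G_h*(up)-up\|^2=O(h)$. Lemma A.3(1) then gives $\mathcal E=O(h)$. Finally,
$$R(\mu)\le4\iint_{u(s)=1,\ u(t)=-1}G_{\sqrt2h}(s-t)\,p(s)p(t)\,ds\,dt+O(\delta)=O(h),$$
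so $\mathcal E^{\rm sim}=O(h)$ as well. ∎
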